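# MOVING BETWEEN LOOPFREE MULTICOMMODITY FLOWS

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicommodity flow is loopfree, in Gallager's sense, if no rerouting lowers the load on one link without raising it on another. Given two loopfree flows for the same input in a strongly connected network, we ask how often routes must be established in moving continuously from one to the other through loopfree flows. It is shown that if every pair of nodes has positive input, and the intermediate loads are unrestricted, then no route need be established more than eight times.

The move can also always be made without any link exceeding the larger of its initial and final loads, but possibly at exponential cost. For every $K$ with $1\le K<2$ there are networks with $L$ links and positive inputs in which every loopfree move that stays within $K$ times these loads establishes one route $2^{\Omega(L)}$ times. For some $K>1$ this holds with polynomially bounded integer inputs. Finally, for fixed rational $K$ with $1<K<2$, and with zero inputs permitted, it is PSPACE-complete to decide whether such a move can avoid a given route.

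## Introduction

Gallager [1] showed that a mixture of two loopfree flows contains loops unless both follow shortest routes for the same link lengths. He also conjectured that a good routing algorithm should be much more reluctant to establish or terminate a route than to shift traffic among routes already in use. Together these remarks raise a question. A network that is to remain loopfree cannot in general pass straight from an old routing to a new one. How many routes must it establish on the way?

Consider a strongly connected network with $n$ nodes and $L$ directed links. Let $r_i(j)\ge0$ be the input at node $i$ for destination $j\ne i$. We call $r$ *positive* if all its components are. A *route* is a triple $(i,k,j)$ in which $(i,k)$ is a link and $j\neq i$. A *flow* $f$ gives each route a value $f_{ik}(j)\ge 0$ such that

$$\sum_k f_{ik}(j)-\sum_{\ell\ne j} f_{\ell i}(j)=r_i(j),\qquad i\ne j. \tag{1}$$

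The *load* on link $(i,k)$ is $F_{ik}=\sum_j f_{ik}(j)$. A route is *active* if its value is positive. The flow is *loopfree* if no flow for the same input has loads $F'\le F$ with $F'\ne F$.

For link lengths $d$, let $D_i(j)$ be the distance from $i$ to $j$, and put

$$\mathscr R(d)=\{(i,k,j): D_i(j)=d_{ik}+D_k(j)\}. \tag{2}$$

We say that $d$ *certifies* $f$ if every active route lies in $\mathscr R(d)$, or equivalently if $f$ minimizes $d\cdot F$ among all flows for $r$. By Theorem 3 of [1], a flow is loopfree iff some positive $d$ certifies it.

> **Definition:** A *transition* from $f^0$ to $f^1$ is a continuous family of flows $f^t$, $0\le t\le1$, for a fixed input. It is *loopfree* if every $f^t$ is. It is *$K$-bounded* if $F^t\le K\max(F^0,F^1)$ on every link for all $t$. A route is *established* once for each maximal interval of time, not containing $0$, on which it is active.

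The straight segment from $f^0$ to $f^1$ is 1-bounded and establishes each route at most once, but it generally has loops. Theorem 1 gives, for positive inputs, a loopfree transition with few establishments. Theorem 2 gives a loopfree transition that is 1-bounded. Theorem 3 shows that the three properties cannot always be had together, and Theorem 4 treats the associated decision problem.

The closest earlier work concerns forwarding loops for a single destination. Francois, Shand and Bonaventure [3] avoid such loops by changing one link length gradually, Clad et al. [4] treat the links of one node, and [5], [6] study the order of table updates. Congestion during reconfiguration is studied in [7], [8], [9]. None of this work addresses the least number of establishments in a transition that is loopfree in Gallager's sense. Changing the lengths one at a time gives a bound of $O(L)$ per route (Lemma 1 below), which Theorem 1 reduces to a constant. Changing all lengths linearly can make a shortest path switch $n^{\Omega(\log n)}$ times [10].

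Exponential examples are known for minimum cost flows and equilibria under a growing demand [11], [12]. They concern one prescribed trajectory, whereas Theorem 3 applies to every loopfree transition within the load bounds. Bonsma [13] proved PSPACE-completeness for rerouting a single shortest path, with the lengths fixed and one node changed per step. Here the lengths are free and any number of routes may change at once.

## Transitions with Unrestricted Loads

**Theorem 1:** Let $r$ be positive, let $f^0,f^1$ be loopfree, and let $f^1$ have $N$ active routes. There is a piecewise linear loopfree transition from $f^0$ to $f^1$ that establishes each route at most 8 times and makes at most $7n(n-1)+N$ establishments in all.

**Discussion:** Since $N\ge n(n-1)$, the total is at most $8N$. On a two-way ring, passing from clockwise to counterclockwise routing requires $N$ establishments. The total is therefore best possible up to a constant factor.

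The proof follows five lemmas. Replacing $d_{ik}$ by $d_{ik}+\pi_k-\pi_i$ does not alter $\mathscr R(d)$. Call $d\ge0$ *admissible* if every cycle has positive length. A small $\pi$ that increases along the links of length zero makes such a $d$ positive. Thus a flow certified by admissible lengths is loopfree.

A *table* assigns to each pair $i\ne j$ a link out of $i$, called its *entry*. An entry is *tight* for $d$ if the corresponding route is in $\mathscr R(d)$, and a table is tight if all its entries are. In a table that is tight for admissible lengths, the entries for $j$ form a tree directed to $j$. Since $r$ is positive, the table defines a loopfree flow whose active routes are exactly its entries.

A *chain* is a sequence of tables in which each two consecutive tables are tight for a common admissible $d$. Joining their flows by segments gives a loopfree transition with one establishment for each change of an entry. Write $\tau\leftrightarrow\tau'$ if some chain from $\tau$ to $\tau'$ changes no entry more than once.

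**Lemma 1:** (a) Let $d^s$ be admissible for $\alpha\le s\le\beta$. Suppose each pair $i\neq j$ has a threshold $s_{ij}\in[\alpha,\beta]$ such that its entry in $\tau$ is tight for $s\le s_{ij}$ and its entry in $\tau'$ is tight for $s\ge s_{ij}$. Then $\tau\leftrightarrow\tau'$.

(b) If $\tau$ and $\tau'$ are tight for two admissible length vectors that differ on only one link, then $\tau\leftrightarrow\tau'$.

**Proof:** For (a), change the entries in the order of their thresholds. The tables before and after a change are both tight at that threshold.

For (b), let $s$ be the length of the link. Each distance has the form $\min(A,B+s)$, where $A$ or $B$ may be infinite. The path given by $\tau$ is shortest at one end of the range of $s$, so its length is identically one of these two functions. The same holds for $\tau'$ at the other end. If it is the same function, both paths are shortest throughout. Otherwise take the threshold where the two functions agree. ∎

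Fix a root node $v$. Suppose the links of length zero form an acyclic set $Z$ along which every node can be reached from $v$. A link of positive length is *available* to $i$ if its tail is $i$ or can be reached from $i$ along $Z$. Each $i\ne v$ has an available link, since it cannot reach $v$ along $Z$. The shortest available link is the *exit* $e(i)$.

> **Definition:** Such lengths are *steep* if the positive lengths are distinct powers of 2, and every positive link $(i,k)$ with $k\ne v$ is longer than $e(k)$.

Steep lengths are admissible. A *pointer* at $i\ne v$ is the first link of a walk that goes from $i$ along $Z$ to the tail of $e(i)$ and then crosses $e(i)$. If a pointer lies in $Z$, its two ends have the same exit.

**Lemma 2:** Let $d$ be steep and $i\ne j$. If $Z$ contains a path from $i$ to $j$, the first link of any such path is a tight entry for $(i,j)$. Otherwise every pointer at $i$ is a tight entry for $(i,j)$.

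**Proof:** The first assertion is clear. For the second, go from $i$ along $Z$ to its exit, cross it, and repeat. The exits crossed become shorter each time, so the walk reaches $v$, and it can continue along $Z$ to $j$. Its length is less than twice that of $e(i)$. A shortest path from $i$ to $j$ therefore contains no link longer than $e(i)$. Its first positive link is available to $i$, and so equals $e(i)$. The part before that link can be replaced by any path in $Z$ with the same ends. ∎

When $Z$ is a tree directed away from $v$, the pointers and the paths in $Z$ are unique. We then call $d$ a *steep tree vector* and write $\tau_d$ for the table of Lemma 2. This table depends only on the tree and on the order of the positive lengths. In what follows a node counts as its own ancestor.

**Lemma 3:** Let $c$ be positive lengths for which all shortest paths are unique, and let $\tau$ be the tight table. Then $\tau\leftrightarrow\tau_g$ for some steep tree vector $g$.

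**Proof:** Replace $c_{ik}$ by $c_{ik}+D_v(i)-D_v(k)$. Now $c\ge0$, and $c$ vanishes exactly on the tree $Z$ of shortest paths from $v$. Let $b(i)$ be the new distance from $i$ to $v$. Order the links $(i,k)\notin Z$ by the key $c_{ik}+b(k)$, breaking ties arbitrarily. Let $g$ be zero on $Z$ and take increasing powers of 2 in this order.

For $i\neq v$, the number $b(i)$ is the least key of a link available to $i$, which is the key of $e(i)$. Since the key of $(i,k)$ exceeds $b(k)$, the vector $g$ is steep. Also $c_{ik}=b(i)-b(k)$ on every pointer.

Write $(x)_+=\max(x,0)$. Choose $\varepsilon>0$ so small that $\tau$ is tight for $c+\varepsilon g$, and define

$$c^s_{ik}=\min\{c_{ik},\,(b(i)-s)_+\},\qquad d^s=c^s+\varepsilon g. \tag{3}$$

Each $d^s$ is admissible. At $s=-\max c$ it equals $c+\varepsilon g$, and at $s=\max b$ it equals $\varepsilon g$.

Fix $i,j$, and let $P_0,P_1$ be their paths in $\tau,\tau_g$. The path $P_1$ consists of pointers followed by links of $Z$. On a pointer $(k,\ell)$ we have $c^s_{k\ell}=(b(k)-s)_+-(b(\ell)-s)_+$. Hence

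$$c^s(P_1)\le(b(i)-s)_+ . \tag{4}$$

Put $A=(c+\varepsilon g)(P_0)$ and $B(s)=d^s(P_1)$, and let $P$ be any path from $i$ to $j$. If $c^s=c$ on all of $P$, then $d^s(P)\ge A$. Otherwise let $(k,\ell)$ be the first link of $P$ on which they differ. The part of $P$ before $k$ has $c$-length at least $(b(i)-b(k))_+$, and $c^s_{k\ell}=(b(k)-s)_+$. Thus $c^s(P)\ge(b(i)-s)_+$. Since also $g(P)\ge g(P_1)$, (4) gives $d^s(P)\ge B(s)$.

As $d^s(P_0)\le A$, the distance from $i$ to $j$ is $\min(A,B(s))$. The function $B$ is continuous and nonincreasing, at least $A$ at the start, and at most $A$ at the end. A point with $B(s)=A$ is thus a threshold for Lemma 1(a). ∎

**Lemma 4:** Let $g$ be a steep tree vector and let $T'$ be any spanning tree directed away from $v$. There is a chain from $\tau_g$ to $\tau_{g'}$, for some steep tree vector $g'$ with tree $T'$, that establishes each route at most 3 times and makes at most $3n(n-1)$ changes.

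**Proof:** Treat the nodes $y\ne v$ in a depth-first preorder of $T'$. In the step for $y$, the current tree link $a=(w,y)$ is replaced by the link $a'=(x,y)$ of $T'$. If $a=a'$ nothing is done. The current ancestors of $x$ are its ancestors in $T'$, and all precede $y$. Thus adding $a'$ creates no cycle, and the replacement gives a tree.

Begin the step by squaring all lengths. This leaves the table unchanged and leaves an unused power of 2 just above each positive length. Then make two changes.

*First lower $a'$ to zero.* Only ancestors of $x$ gain available links, and their exits either stay the same or become $e(y)$. This includes any node whose exit was $a'$, since $e(y)$ was shorter than $a'$. No exit becomes longer, so the lengths remain steep. At every ancestor of $x$ whose exit is now $e(y)$, choose as pointer the link of $T'$ toward $y$. Keep all other pointers.

*Then raise $a$ to twice the length of $e(y)$.* We claim that the chosen pointers remain pointers. Follow them from a node $i\neq v$ to its exit, as they stood before this change.

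- Suppose this path avoids $a$. Then $e(i)$ is still available. If $a$ is also available, then $i$ could reach $y$, so $e(i)$ is no longer than $e(y)$ and is shorter than $a$. The exit is unchanged.
- Suppose the path uses $a$. Then $e(i)=e(y)$. Moreover $i$ is not an ancestor of $x$, for otherwise the chosen pointers would enter $y$ through $a'$. After the change, $e(y)$ is no longer available to $i$, and the new exit is $a$.

This proves the claim. An exit changes only from $e(y)$ to the next longer link $a$, and the exit of $y$ does not change. The lengths therefore remain steep.

For the lengths between the two changes, $Z$ has a path from $i$ to $j$ iff the old tree or the new tree has one. Take the old entry for $(i,j)$ if only the old tree has one, and the new entry otherwise. By Lemma 2 this table is tight. Two applications of Lemma 1(b) now join the old table to the new one, with each entry changing at most once in the step.

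It remains to count. A change of the entry $(i,j)$ in the step for $y$ is of one of two kinds:

(A) the entry becomes the link of $T'$ leading from $i$ toward $y$;

(B) $i$ ceases to be an ancestor of $j$.

Indeed, a new tree path from $i$ to $j$ must use $a'$, and every new pointer leads toward $y$.

The steps in which $y$ is a proper descendant of $i$ in $T'$ are consecutive. No change of kind (B) occurs in these steps, since any $j$ whose ancestors change lies in the subtree of $y$, and so below $i$ in the new tree. Also, $i$ can become an ancestor of $j$ only in these steps. There are thus at most two changes of kind (B), one before these steps and one after.

The steps in which $y$ lies beyond a given link of $T'$ out of $i$ are also consecutive. Hence that link is adopted at most once by a change of kind (A). Each route is therefore established at most 3 times, and each destination accounts for at most $(n-1)+2(n-1)$ changes. ∎

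**Lemma 5:** If steep tree vectors $g,g'$ have the same tree, then $\tau_g\leftrightarrow\tau_{g'}$.

**Proof:** Multiply $g$ by a power of 2 so that all its positive lengths exceed those of $g'$. Lower the lengths from $g$ to $g'$ one link at a time, in increasing order of $g'$. A node keeps its $g$-exit until its $g'$-exit is lowered, and has its $g'$-exit from then on.

Each intermediate vector is steep. A link already lowered was preceded by the $g'$-exit of its head, and for any other link the exit of its head has not become longer. Lemma 1(b) joins consecutive tables. Each pointer changes at most once in the whole process, and hence so does each entry. ∎

**Proof of Theorem 1:** Take positive lengths certifying $f^0$, and perturb them slightly so that all shortest paths are unique. The resulting table $\tau^0$ is also tight for the unperturbed lengths, so the segment from $f^0$ to its flow is loopfree. Obtain $\tau^1$ from $f^1$ in the same way. Let $g^0,g^1$ be given by Lemma 3, and apply Lemma 4 to $g^0$ and the tree of $g^1$. With Lemma 5 we obtain

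$$f^0\ \to\ \tau^0\ \leftrightarrow\ \tau_{g^0}\ \to\ \tau_{g'}\ \leftrightarrow\ \tau_{g^1}\ \leftrightarrow\ \tau^1\ \to\ f^1 .$$

The six parts establish a given route at most $1,1,3,1,1,1$ times. The first five make at most $7n(n-1)$ establishments together, and the last makes at most $N$. ∎

## Transitions with Bounded Loads

The transition of Theorem 1 may concentrate traffic on a few links. We first show that this can always be avoided.

**Theorem 2:** For any $r\ge0$, two loopfree flows are joined by a 1-bounded loopfree transition that establishes each route at most $(nL)^L$ times.

**Proof:** Let $Q$ be the polytope of flows with $F\le\max(F^0,F^1)$. Let positive $d^0,d^1$ certify $f^0,f^1$, and let $M_t$ be the face of $Q$ that minimizes $((1-t)d^0+td^1)\cdot F$. Every flow in $M_t$ is loopfree, since a flow with smaller loads would also lie in $Q$. Moreover $f^0\in M_0$ and $f^1\in M_1$. The interval $[0,1]$ divides into finitely many closed intervals, on each of which a single vertex of $Q$ is optimal. Joining $f^0$, these vertices, and $f^1$ in order gives a loopfree transition in $Q$, since each segment lies in some $M_t$.

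For positive $d$, let $Q(d)$ be the set of flows in $Q$ that $d$ certifies. It is closed and convex and depends only on $\mathscr R(d)$. These finitely many sets cover the transition. Hence there is a sequence of distinct such sets, each meeting the next, with $f^0$ in the first and $f^1$ in the last. This gives a transition with one segment in each set.

It remains to show that there are at most $(nL)^L$ sets $\mathscr R(d)$. For each route $(i,k,j)$, send one unit from $i$ to $j$ on a shortest path, beginning with $(i,k)$ if the route is in $\mathscr R(d)$. The input so defined is independent of $d$, the active routes are exactly $\mathscr R(d)$, and the loads are integers less than $nL$. If $d$ and $d'$ give the same loads, then each certifies the other's flow, so $\mathscr R(d)=\mathscr R(d')$. ∎

The bound is $2^{O(L\log n)}$. The next theorem shows that it is correct apart from the logarithm in the exponent.

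**Theorem 3:** (a) Let $1\le K<2$ and $m\ge1$. There are a network with $O(m)$ links, a positive input, loopfree flows $f^0,f^1$, and a route $\rho$ such that every $K$-bounded loopfree transition from $f^0$ to $f^1$ establishes $\rho$ at least $2^m$ times.

(b) For some absolute constant $K>1$, this holds with inputs that are positive integers of size $O(m^2)$. In this case $\rho$ carries at least a fixed fraction of the largest input at some time in each of $2^m$ separate periods of activity.

**Discussion:** Take $K>1$ in (a), and regard $C=K\max(F^0,F^1)$ as the link capacities. The flows that minimize the delay $\sum F_{ik}/(C_{ik}-F_{ik})$ of [2] are loopfree and all have the same loads. Suppose an algorithm moves continuously to a minimum delay flow, staying loopfree and keeping the delay finite. Its runs from $f^0$ and from $f^1$, joined by one segment, form a $K$-bounded loopfree transition. The route $\rho$ constructed below is inactive in $f^0$ and $f^1$, so one of the two runs establishes it at least $2^{m-1}$ times, whatever the algorithm.

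**Theorem 4:** Fix a rational $K$ with $1<K<2$. Given a network, a rational input $r\ge0$, rational loopfree flows $f^0,f^1$, and a route $\rho$, it is PSPACE-complete to decide whether some $K$-bounded loopfree transition from $f^0$ to $f^1$ keeps $\rho$ inactive throughout.

We prove both theorems in the next section. The idea is that traffic which is too large for either of two paths must use both, so the two paths must have equal length. Such equalities can make the lengths carry out a computation. The following lemma prevents that computation from jumping.

**Lemma 6:** In a loopfree transition, let $\mathscr D_t$ be the set of positive lengths that certify $f^t$. For every interval $J\subseteq[0,1]$, the union of the $\mathscr D_t$ with $t\in J$ is connected.

**Proof:** Each $\mathscr D_t$ is nonempty and convex. A route active at $t$ is active at all nearby $t'$, so $\mathscr D_{t'}\subseteq\mathscr D_t$ for $t'$ near $t$. If the union is divided into two disjoint relatively open parts, then each $\mathscr D_t$ lies in one part. That part is locally constant in $t$, and hence constant on $J$. ∎

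## Networks that Impose Equations on Their Lengths

Assume $1<K<2$. The case $K=1$ of Theorem 3 follows from any larger value.

A *system* consists of blocks, which have disjoint sets of real variables, and wires. A *block* is one of the following:

- a single variable with no equation;
- a *sum* $y=\pm x\pm x'$ on three variables;
- a *rectifier* $y=\max(\pm x,0)$ on two variables.

Some of the single variables are designated *parameters*. A *wire* joins variables $x,x'$ of different blocks, called its ends. It consists of a new *middle* variable $z$ and the equations $z=x$ and $x'=z$. Every variable is to occur in some equation.

We turn a system into a network. Each variable $y$ receives two links $y^+,y^-$, called its *rails*. No two rails share a node. Each equation receives its own source and sink, and the following sequences of rails, called *tracks*, which are grouped into two *sides*.

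| Equation | First side | Second side |
|---|---|---|
| $y=x+x'$ | $(x^-,y^+,x'^-)$ | $(x^+,y^-,x'^+)$ |
| $y=\max(x,0)$ | $(y^+,x^+)$ and $(y^+,x^-)$ | $(y^-,x^+)$ |
| middle $z$ equals end $x$ | $(x^-,z^+)$ | $(x^+,z^-)$ |

A minus sign on an argument exchanges its two rails in that equation. Suppose each variable $y$ is interpreted as the length of $y^+$ minus the length of $y^-$. Then each equation says exactly that the shortest tracks of its two sides have equal length.

The remaining links are added as follows.

1. Each track is made into a path by *connectors*. These run from the source to the tail of its first rail, from the head of each rail to the tail of the next, and from the head of its last rail to the sink. A connector required twice is included once.
2. For each parameter $a$, a connector runs from the head of $a^+$ back to its tail. The rail $a^-$ is itself also counted as a connector.
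3. Wherever more than two connectors leave a node, they are replaced by a binary tree of connectors.
4. There is one further node $\omega$. A *drain* runs to $\omega$ from each sink, and from the tail of each rail that is not a connector. A *return link* runs from $\omega$ to each source.

The network is strongly connected and has size linear in the number of equations. The connectors and drains contain no cycle, since the only connectors leaving tails are the rails $a^-$, whose tails are entered only from sources. A node with an outgoing connector has no other kind of outgoing link.

**Lemma 7:** A simple path from the source of an equation to its sink that avoids $\omega$ is a track of that equation.

**Proof:** The path cannot go back from the head of $a^+$ to its tail, as this would repeat a node. In passing from one rail to the next, it therefore either advances within a block, in the order shown in the table, or enters the middle of a wire. Only a sink can follow a middle.

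For the equation of a block, the path thus stays in the block, where the connectors combine only into the listed tracks. For an equation of a wire, the path begins at one end and must reach the middle. The middle is entered only from the two ends, and the other end lies in a different block. So the path goes to the middle directly. ∎

There are three kinds of input.

- Each equation $E$ has input $2w_E$ from its source to its sink, with $w_E>0$ to be chosen.
- Each node $u$ with an outgoing connector has input $W_u=\Lambda X_u$ for $\omega$. Here $X_u$ is the sum of 1, the inputs of the equations with a track through $u$, and the inputs $W_{u'}$ of the other nodes that can reach $u$ along connectors. This is well defined because the connectors are acyclic.
- All other pairs share a *background* input of total at most $\eta$, where $0\le\eta\le1$.

The integer $\Lambda$ depends only on $K$ and is chosen so that

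$$1+2/\Lambda\le K,\qquad K(1+2/\Lambda)<2. \tag{5}$$

Given a solution of the system with positive parameters, define *standard lengths* as follows. Connectors and drains have length zero. The other rails have positive lengths such that $y^+$ is longer than $y^-$ by the value of $y$. Each return link is longer than all the rails together. These lengths are admissible.

> **Definition:** In a *standard flow* for the solution, each equation sends $w_E$ along one shortest track of each side. The inputs $W_u$ follow connectors and drains, dividing equally wherever there are two connectors. The background follows shortest paths.

By Lemma 7 the standard lengths certify this flow, so it is loopfree. A connector out of $u$ carries its share of $W_u$, namely $W_u$ or $W_u/2$, and at most $X_u$ besides.

Now let $f^0,f^1$ be standard flows. Let $f$ be any flow with $F\le K\max(F^0,F^1)$ that is certified by a positive $d$. Put

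$$\bar d_{ik}=d_{ik}+D_k(\omega)-D_i(\omega)\ \ge 0, \tag{6}$$

and call $\bar d(y^+)-\bar d(y^-)$ the *reading* of $y$. Readings are continuous in $d$. If $d$ is obtained from standard lengths by adding node potentials, the readings are the given solution.

Decompose $f$ into shortest paths from the inputs to their destinations. Call an equation *split* if its own traffic uses a track of each side.

For a rectifier $y=\max(x,0)$ with no wire at $y$, the *indicator* is the route that consists of the connector from $y^+$ to $x^+$, with the rectifier's sink as destination.

**Lemma 8:** In this situation:

(a) every parameter has a positive reading;

(b) all but at most $4\eta$ of the traffic of the equations follows tracks;

(c) the readings satisfy every split equation;

(d) the indicator of a split rectifier is active if $x$ has a negative reading, and inactive if $x$ has a positive reading.

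**Proof:** Every connector has $\bar d=0$. This is immediate if it is the only link out of its tail $u$. If $u$ has two connectors, each has load at most $K(W_u/2+X_u)$, which is less than $W_u$ by (5). So both carry traffic for $\omega$, and both have $\bar d=0$. Every return link has $\bar d>0$ by (6).

For a parameter $a$ we have $\bar d(a^-)=0$, while $\bar d(a^+)$ equals the length of the cycle formed by $a^+$ and connectors. This proves (a).

In a standard flow only the background uses return links, and each of its paths uses at most one. The return links therefore carry at most $2K\eta\le4\eta$ in $f$ altogether. With Lemma 7 this proves (b).

A track that carries traffic is a shortest path, and its $\bar d$-length is that of its rails. This proves (c).

If $x$ reads negative, the first side of the rectifier can use only $(y^+,x^+)$, so the indicator is active. Suppose $x$ reads positive. A path from the tail of $x^+$ to the sink uses either $x^+$, or else both a return link and $x^-$. Its $\bar d$-length thus exceeds $\bar d(x^-)$. The head of $y^+$ has a path to the sink of $\bar d$-length exactly $\bar d(x^-)$. Hence the indicator is not in $\mathscr R(d)$, which proves (d). ∎

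A *circuit* starts from parameters and forms new values by gates, each of which is a sum or a rectifier of earlier values. We make it a system by giving each gate its own block and wiring each argument to the value that it uses. The equations can then be numbered $1,\dots,M$ so that equation $s$ defines a variable that occurs in no earlier equation. Each side of equation $s$ passes through its own rail of that variable.

Choose a rational $\delta\in(0,1/2]$ with

$$1+5\delta\le K,\qquad K(1+5\delta)<2-4\delta, \tag{7}$$

and take $w_s=\delta^s$ and $\eta\le\delta^{M+1}$. In a standard flow, a rail of the variable defined by equation $s$ has load between $\delta^s$ and

$$\delta^s+2\sum_{s'>s}\delta^{s'}+\eta\ \le\ (1+5\delta)\delta^s. \tag{8}$$

In $f$, equation $s$ sends at least $(2-4\delta)\delta^s$ along its tracks. By (7) and (8), this does not fit on one side. We have proved the following.

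**Lemma 9:** With these inputs every equation of the circuit is split in $f$. Hence the readings are the values that the circuit computes from the readings of its parameters.

**Proof of Theorem 3(a):** Use two parameters $a,b$ and the circuit

$$x_1=a-b,\quad z_1=a+b,\qquad x_{k+1}=2|x_k|-z_k,\quad z_{k+1}=z_k\quad(1\le k\le m+1). \tag{9}$$

Each round has four layers of gates. They compute $\max(x_k,0)$ and $\max(-x_k,0)$, then the sum $|x_k|$ of these, then $|x_k|+|x_k|$, and then $x_{k+1}$. The positive value $z_k$ is carried through each layer by a rectifier. Thus each value is used at most twice, and only in the next layer. End with the rectifier $\max(x_{m+2},0)$, and let $\rho$ be its indicator. The network has $O(m)$ links. Use the inputs of Lemma 9, with positive background for every remaining pair.

Put $\xi=x_1/z_1$. Then $x_{m+2}/z_{m+2}=\phi(\xi)$, where $\phi$ is the $(m+1)$-fold iterate of $\xi\mapsto2|\xi|-1$. At the points

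$$\theta_h=-1+h2^{-m},\qquad 0\le h\le2^{m+1},$$

we have $\phi(\theta_h)=(-1)^h$, and $\phi$ is linear between them. Let $f^0,f^1$ be standard flows with $\xi=-1+2^{-m-2}$ and $\xi=1-2^{-m-2}$ respectively. In both cases $\phi(\xi)>0$, so $\rho$ is inactive.

Consider any $K$-bounded loopfree transition. The reading of $\xi$ is a continuous function on $\bigcup_t\mathscr D_t$. Put $t_0=0$, and apply Lemma 6 and the intermediate value theorem successively to the intervals $[t_{h-1},1]$. This gives times

$$t_1\le t_2\le\dots\le t_{2^{m+1}-1}$$

such that some member of $\mathscr D_{t_h}$ reads $\xi=\theta_h$. By Lemmas 8 and 9, $\rho$ is active at $t_h$ for odd $h$ and inactive for even $h$. It is therefore established at least $2^m$ times. ∎

**Proof of Theorem 3(b):** We alter the system so that every equation is split even though the $w_E$ are of constant size.

A *halver* consists of a sum block $s=y_1+y_2$, a single variable $y$, and wires from $y$ to $y_1$ and to $y_2$. Its equations force $y=s/2$. Replace each wire of the circuit (9), from a value $x$ to an argument $x'$, by a *cable* of three halvers. In a cable, wires run from $x$ to the first $s$, from each $y$ to the next $s$, and from the last $y$ to $x'$. Then $x'=x/8$. All values in a layer of the circuit are multiplied by the same positive factor, so the ratios $x_k/z_k$ are unaffected.

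Take $w_E=1$ for the original gates and $w_E=3$ for the equations of the cables. Take $K=1+\varepsilon$ and $\eta=\varepsilon$. Let $f$ be as in Lemma 8, and let $\Delta_E$ be the difference between the amounts that $E$ sends along its two sides. All constants in $O(\varepsilon)$ below are absolute.

Consider a variable that is neither a parameter nor an argument of an original gate. Let $S\le 9$ be the sum of $w_E$ over the equations that contain it. Each of its rails has load at most $K(S+\eta)$, and together they carry at least $2S-4\eta$ along tracks. Their track traffic therefore differs by $O(\varepsilon)$. We say that such a variable is *balanced*.

At an argument of an original gate, each rail has standard load at most $3+2+\eta$. Hence the last equation of a cable sends at most $5+O(\varepsilon)$ along either side, and has $|\Delta|\le4+O(\varepsilon)$.

Now work backward along the cable. At a balanced variable that lies in only two equations, their values of $|\Delta|$ agree to within $O(\varepsilon)$. In a halver, the sum puts the same excess on $y_1^+$ over $y_1^-$ as on $y_2^+$ over $y_2^-$. By balance, each of the two inner wires puts that same excess on $y^+$ over $y^-$, to within $O(\varepsilon)$. Balance at $y$ then shows that $|\Delta|$ for the sum is half of $|\Delta|$ for the outgoing wire, to within $O(\varepsilon)$.

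It follows that every equation of a cable has $|\Delta|\le4+O(\varepsilon)$, and that the first has $|\Delta|\le\frac12+O(\varepsilon)$. The output of a gate is balanced and feeds at most two cables, so every original gate has $|\Delta|\le1+O(\varepsilon)$.

Cable equations send at least $6-4\varepsilon$ along tracks, and gates at least $2-4\varepsilon$. For a sufficiently small fixed $\varepsilon$, every equation is therefore split, and the proof of (a) applies. The last rectifier feeds no cable and so has $\Delta=O(\varepsilon)$. Thus $\rho$ carries at least $1/2$ at each $t_h$ with $h$ odd.

Each variable lies in at most three equations. Only a bounded number of nodes can then reach a given node along connectors, so the $W_u$ are bounded integers. Take $1/\varepsilon$ to be an integer, give each background pair the input $\varepsilon/n^2$, and multiply all inputs and flows by $n^2/\varepsilon$. ∎

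**Proof of Theorem 4:** We first show membership in PSPACE. Call a set $S$ of routes *allowed* if it contains a route $(i,k,j)$ for every pair $i\ne j$ and lies in $\mathscr R(d)$ for some positive $d$. Given the first condition, the second is equivalent to the feasibility of the linear system

$$d\ge1,\qquad D_j(j)=0,\qquad D_i(j)\le d_{ik}+D_k(j)\ \text{ with equality on } S.$$

Let $Q_S$ be the polytope of flows with $F\le K\max(F^0,F^1)$ whose active routes lie in $S\setminus\{\rho\}$. As in the proof of Theorem 2, the required transition exists iff some sequence of polytopes $Q_S$ with $S$ allowed, each meeting the next, leads from $f^0$ to $f^1$. The sets can be guessed one at a time and checked by linear programming. Savitch's theorem, that nondeterministic polynomial space equals PSPACE, finishes this part.

For hardness we use the following result of Gopalan et al. [14]. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be turned into the other by changing one variable at a time while keeping the formula satisfied. We may assume that no clause contains both a variable and its negation.

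Take parameters $c,a_i,b_i$, and put $x_i=a_i-b_i$. Give the $i$th positive and negative literals the values $x_i$ and $-x_i$. Since $\max(p,q)=p+(q-p)_+$ and $\min(p,q)=p-(p-q)_+$, a circuit of linear size computes

$$\sigma=\min_{\text{clauses}}\ \max_{\text{literals of the clause}}(\text{value of the literal})\ -\ c. \tag{10}$$

End with the rectifier $\max(\sigma,0)$, and let $\rho$ be its indicator. Use the inputs of Lemma 9 with no background. Represent an assignment by $c=1$, $b_i=3$, and $a_i=5$ or $1$ according as the $i$th variable is true or false. Let $f^0,f^1$ be standard flows for the two given assignments. All these data can be computed in polynomial time.

Suppose the two assignments can be joined. Carry out each change by moving one $a_i$ linearly. Every clause has a true literal that this change does not affect, so $\sigma=1$ throughout. The motion divides into finitely many closed intervals, on each of which every rectifier's argument keeps one weak sign. A single standard flow serves on each such interval, and consecutive flows are certified by common lengths. Joining $f^0$, these flows, and $f^1$ by segments gives a loopfree transition in which $\rho$ is inactive.

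This transition is $K$-bounded. Indeed, standard flows differ only on connectors and on the rails of rectifier arguments. By (5), (7) and (8), the load of such a link in any standard flow is at most $K$ times its load in $f^0$.

Conversely, suppose a $K$-bounded loopfree transition keeps $\rho$ inactive. By Lemmas 8 and 9, every $d\in\bigcup_t\mathscr D_t$ reads $\sigma\ge0$ and $c>0$. Every clause then has a literal of positive value. Let $A(d)$ be the set of assignments that agree with the signs of all nonzero readings $x_i$. It is a subcube of satisfying assignments, so it lies in one component of the graph of satisfying assignments under single changes. For $d'$ near $d$ we have $A(d')\subseteq A(d)$. The component is thus locally constant in $d$, and by Lemma 6 it is constant. It contains both given assignments. ∎

The proofs of Theorems 3 and 4 use $K<2$ in an essential way, since at $K=2$ either side of an equation can carry all of its traffic. We do not know whether some fixed $K\ge2$ always permits a loopfree transition with polynomially many establishments.

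## Acknowledgement

Several devices above are borrowed. The first paragraph of the proof of Theorem 2 is the classical argument that the efficient set of a linear program is connected [15]. Counting shortest path patterns by means of integer vectors is in the spirit of [16]. The redirection of pointers in Lemma 4 resembles the expose operation of [17]. Itai [18] encoded linear equations in the flows of a network, where we encode equations in its lengths. The use of the iterated tent map to obtain many oscillations from few rectifiers follows [19].

## References

1. R. G. Gallager, "Loops in Multicommodity Flows", Proc. IEEE Conf. on Decision and Control, 1977.

2. R. G. Gallager, "A Minimum Delay Routing Algorithm Using Distributed Computation", IEEE Trans. Commun., Vol. COM-25, 1977, pp. 73-85.

3. P. Francois, M. Shand and O. Bonaventure, "Disruption-Free Topology Reconfiguration in OSPF Networks", Proc. IEEE INFOCOM, 2007.

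4. F. Clad, S. Vissicchio, P. Mérindol, P. Francois and J.-J. Pansiot, "Computing Minimal Update Sequences for Graceful Router-Wide Reconfigurations", IEEE/ACM Trans. Networking, Vol. 23, 2015.

5. L. Vanbever, S. Vissicchio, C. Pelsser, P. Francois and O. Bonaventure, "Lossless Migrations of Link-State IGPs", IEEE/ACM Trans. Networking, Vol. 20, 2012.

6. K.-T. Foerster, "Two Rounds Are Already Hard for Loop-Free Updates of Routing Trees", arXiv:2611.29695, 2026.

7. S. Raza, Y. Zhu and C.-N. Chuah, "Graceful Network State Migrations", IEEE/ACM Trans. Networking, Vol. 19, 2011.

8. C.-Y. Hong et al., "Achieving High Utilization with Software-Driven WAN", Proc. ACM SIGCOMM, 2013.

9. S. Akhoondian Amiri, S. Dudycz, S. Schmid and S. Wiederrecht, "Congestion-Free Rerouting of Flows on DAGs", arXiv:1611.09296, 2016.

10. P. J. Carstensen, The Complexity of Some Problems in Parametric Linear and Combinatorial Programming, Ph.D. thesis, University of Michigan, 1983.

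11. N. Zadeh, "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms", Math. Programming, Vol. 5, 1973.

12. M. Klimm and P. Warode, "Computing All Wardrop Equilibria Parametrized by the Flow Demand", arXiv:1805.12383, 2018.

13. P. Bonsma, "The Complexity of Rerouting Shortest Paths", Theoret. Comput. Sci., Vol. 510, 2013.

14. P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou, "The Connectivity of Boolean Satisfiability: Computational and Structural Dichotomies", SIAM J. Comput., Vol. 38, 2009.

15. P. L. Yu and M. Zeleny, "The Set of All Nondominated Solutions in Linear Cases and a Multicriteria Simplex Method", J. Math. Anal. Appl., Vol. 49, 1975.

16. R. L. Graham, A. C. Yao and F. F. Yao, "Information Bounds Are Weak in the Shortest Distance Problem", J. ACM, Vol. 27, 1980.

17. D. D. Sleator and R. E. Tarjan, "A Data Structure for Dynamic Trees", J. Comput. System Sci., Vol. 26, 1983.

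18. A. Itai, "Two-Commodity Flow", J. ACM, Vol. 25, 1978.

19. M. Telgarsky, "Benefits of Depth in Neural Networks", Proc. Conf. on Learning Theory, 2016.
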